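# Random Generation of Bayesian Networks in Polynomially Many Steps under a Limit on Arcs or on Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ide and Cozman generate the structure of a Bayesian network with a Markov chain that adds or deletes one arc at a time, keeping the graph acyclic and connected. They prove that the chain converges to the uniform distribution, but give no rate. We prove that on $n\ge3$ nodes the chain mixes in polynomial time when it is restricted to at most $m$ arcs, for any $m\ge n$. We prove the same when it is restricted instead to at most $k$ parents per node, for any $k\ge2$. One polynomial in $n$ serves for every $m$, every $k$ and every initial graph; we do not compute its degree. For smaller $n$, $m$ or $k$ the chain cannot move. The main tool is a coding of connected acyclic graphs that, up to polynomial factors, turns their uniform distribution into a log-concave density on a polytope.

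## 1 Introduction

This paper concerns a question that faces every user of the network generator of Ide and Cozman [5]: for how long must it run? Their main theorem says that a simple Markov chain on connected directed acyclic graphs converges to the uniform distribution. They also propose limiting the number of arcs, the degrees or the number of parents. There are two reasons to want more than convergence:

1. A sample is taken after finitely many iterations, and ergodicity does not exclude that exponentially many are needed.
2. Networks used in practice are sparse, so the limits matter. A bound for the unrestricted chain would not carry over to a small part of its state space. With a linear number of arcs, even connectivity is a severe constraint.

We prove the following (Theorem 8). Let $n\ge3$, and impose either a limit of $m\ge n$ arcs or a limit of $k\ge2$ parents per node. After $n^C(1+\log(1/\varepsilon))$ iterations from any initial graph, every admissible graph has probability within a factor $1\pm\varepsilon$ of uniform. Here $C$ is an absolute constant. The theorem does not cover limits on total degree, or both limits at once.

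Section 2 fixes terminology and Section 3 discusses earlier work. Section 4 collects some tools, treats the two limits in turn, and deduces the bound.

## 2 Graphs and their orders

Graphs are directed, with node set $\{1,\dots,n\}$ and $n\ge3$. An arc $(u,v)$ makes $u$ a *parent* of $v$ and $v$ a *child* of $u$. A *source* has no parents and a *sink* has no children. A *DAG* is a graph without directed cycles. Connectivity ignores directions. The *distance* between two graphs is the number of arcs that belong to exactly one of them.

Let $\mathcal A(n,m)$ be the set of connected DAGs with at most $m$ arcs. Let $\mathcal B(n,k)$ be the set of connected DAGs in which every node has at most $k$ parents. Throughout, $\Omega$ is either $\mathcal A(n,m)$ with $m\ge n$, or $\mathcal B(n,k)$ with $k\ge2$.

We write $a\lesssim b$ if $a\le n^Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. For an integer sequence $x$, let $x!$ be the product of the factorials of the multiplicities of its values. A *sorted parking function* is an integer sequence $1\le x_1\le\dots\le x_\ell$ with $x_j\le j$.

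The *queue order* of a DAG is the following randomized form of Kahn's algorithm [8]. List the sources in uniformly random order. Then, for $i=1,2,\dots$, append in uniformly random order the nodes whose parents all lie among the first $i$ nodes and include the $i$th.

In any topological order $w_1,\dots,w_\ell$, let $x_j$ be one plus the position of the last parent of $w_j$, with $x_j=1$ for a source. The queue order produces exactly those topological orders for which $x$ is nondecreasing, each with probability $1/x!$. Their *code* $x$ is a sorted parking function.

## 3 Earlier work on generating DAGs

Melançon, Dutour and Bousquet-Mélou [17] introduced the chain without the connectivity requirement. Ide and Cozman added that requirement, and with Ramos they considered further constraints [6]. Melançon and Philippe [18] proved irreducibility, including under a limit on arcs, and bounded the diameter of the transition graph by $O(n^2)$. They left the number of iterations open.

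Kuipers and Moffa [12] estimated $O(n^4)$ steps for the unrestricted chain, under an unproved assumption on its eigenvalues. Zhou and Chang [24] proved rapid mixing of a different chain for posterior distributions, under assumptions on the data. We know of no published polynomial bound for the chain of [5] under either limit.

DAGs can also be sampled by other means. Kuipers and Moffa use recursive enumeration and discuss restrictions, and Gabryelski, Gołębiewski and Pépin [3] give an optimal exact sampler for unrestricted DAGs. Our subject is the behavior of the chain itself.

Several ideas below have earlier sources. The division of arcs into forced and optional ones follows the search decompositions of Gessel and Sagan [4], and Steinsky [22] codes DAGs by parent sets. Our polytopes are those of Stanley and Pitman [21]; see [10] for a recent use of the log-concavity of parking functions. Karzanov and Khachiyan [9] used convex isoperimetry to analyze a chain on linear extensions. The function $S$ in Theorem 6 is a form of Pitman's transform [20].

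## 4 Rapid mixing of the chain on connected DAGs

Consider a finite set $X$ with positive weights $\pi$ and a symmetric adjacency relation. For $f:X\to\mathbb R$ put
$$V_X(f)=\min_a\sum_x\pi(x)(f(x)-a)^2,\qquad \mathcal E_X(f)=\sum_{x\sim y}\min\{\pi(x),\pi(y)\}\,(f(x)-f(y))^2 .$$
Weights are $1$ unless specified. We say that $X$ *expands* if $V_X(f)\lesssim\mathcal E_X(f)$ for all $f$. This property survives adding adjacencies, and replacing $\pi$ by weights $\pi'\asymp\pi$.

We use standard facts on spectral gaps, product chains and Cheeger's inequality [13], together with the following results.

**(K1)** The permutations of $n$ objects expand under adjacent transpositions [2].

**(K2)** For $s\le n^2$ and any $r$, the subsets of size at most $r$ of an $s$-set expand under adding or deleting one element. This is a special case of [19].

**(K3)** The bases-exchange walk of a matroid of rank $d$ has spectral gap at least $1/d$ [1]. Equivalently, $V(f)\le\sum_FV_F(f)$ for every function $f$ on the bases. Here $F$ runs over the independent sets of size $d-1$, and $V_F$ is taken over the bases containing $F$.

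**(K4)** Let $\rho$ be continuous and log-concave on a convex body of diameter $\delta$, which is cut into two polyhedral parts. The integral of $\rho$ over their common boundary is at least $2/\delta$ times the smaller of its integrals over the parts [14].

**(K5)** A nonconstant affine function of a log-concave random vector has a log-concave density. It falls on each side of its mean with probability at least $1/e$ [15].

**(K6)** For $0<q<1$ there are positive numbers $\alpha_1\ge\alpha_2\ge\cdots$ with sum $1$ such that, for all $\ell\ge0$,
$$p_\ell:=(1-q)^\ell\sum_x\frac{q^{\sum_j(j-x_j)}}{x!}=\sum_i\alpha_i^{\ell+1},$$
where $x$ runs over the sorted parking functions of length $\ell$.

To obtain (K6), note that the sum over $x$ equals $I_{\ell+1}(q)/\ell!$, where $I_\ell$ is the inversion enumerator of trees [11]. By [16],
$$\sum_{\ell\ge1}(q-1)^{\ell-1}I_\ell(q)\frac{u^\ell}{\ell!}=\log\sum_{\ell\ge0}q^{\binom\ell2}\frac{u^\ell}{\ell!}.$$
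The series inside the logarithm is an entire function of order zero whose zeros are all negative (see [23, Section 1]). It therefore equals $\prod_i(1+\alpha_iu)$, and comparing coefficients gives (K6). In particular,
$$\alpha_1^{\ell+1}\le p_\ell\le\alpha_1^\ell,\qquad \alpha_1\ge p_1=1-q.\tag{1}$$

Three lemmas complete our tools. The first is a version of the decomposition method [7].

**Lemma 1** *Let $X$ have maximum degree $\lesssim1$ and be partitioned into expanding parts $X_y$, $y\in Y$. Suppose that $Y$ expands with weights $\pi(X_y)$, and that for adjacent $y,y'$*
$$\sum_{x\in X_y,\ x'\in X_{y'},\ x\sim x'}\min\{\pi(x),\pi(x')\}\gtrsim\min\{\pi(X_y),\pi(X_{y'})\}.\tag{2}$$
*Then $X$ expands.*

*Proof.* Let $\bar f(y)$ be the weighted mean of $f$ on $X_y$. Then $V_X(f)=\sum_yV_{X_y}(f)+V_Y(\bar f)$, and the first term is $\lesssim\mathcal E_X(f)$. Insert (2) in $\mathcal E_Y(\bar f)$ and use
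$$(\bar f(y)-\bar f(y'))^2\le3\left[(\bar f(y)-f(x))^2+(f(x)-f(x'))^2+(f(x')-\bar f(y'))^2\right].$$
By the degree bound, $\mathcal E_Y(\bar f)\lesssim\sum_yV_{X_y}(f)+\mathcal E_X(f)$. QED

**Lemma 2** *Let $K\subset\mathbb R^N$, $N\le n$, be a polytope of positive volume and diameter $\lesssim1$, defined by integer bounds on the coordinates and some of the inequalities $t_i\le t_{i+1}$. Let $\rho>0$ on $K$, with $\log\rho$ concave and of Lipschitz constant $\lesssim1$. Weight each integer vector $x$ by the integral of $\rho$ over its cell $\{t\in K:\lceil t\rceil=x\}$, discarding null cells. These vectors expand under changing one coordinate by one.*

*Proof.* A cell is convex and contains the ball of radius $1/(2N+2)$ about the point $(x_i-1+i/(N+1))_i$. Contract a facet of the cell toward this point by factors in $[1-\eta,1]$. We can choose $\eta\gtrsim1$ so that $\eta\le1/(2N)$ and $\log\rho$ changes by at most $1$ during the contraction. The region swept out lies in the cell. Hence the integral of $\rho$ over the facet is $\lesssim\pi(x)$.

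For any set $A$ of cells, (K4) now gives
$$\sum_{x\in A,\ x'\notin A,\ x\sim x'}\min\{\pi(x),\pi(x')\}\gtrsim\min\{\pi(A),\pi(A^c)\}.$$
Degrees are at most $2N$, so Cheeger's inequality applies. QED

**Lemma 3** *Let $\Phi$ be convex and differentiable on a compact interval $J\subset(0,\log2]$, and put $G(\lambda)=\min_{\theta\in J}e^{\Phi(\theta)+\theta\lambda}$. Let $L$ be a nonconstant affine function on a convex body $K$, with range of length $R\lesssim1$. Then*
$$\int_KG(L)\asymp\min_{\theta\in J}\ e^{\Phi(\theta)}\int_Ke^{\theta L}.$$

*Proof.* The left side is at most the right side. Let $\theta_*$ attain the minimum on the right. Let $\Pr$ have density proportional to $e^{\theta_*L}$ on $K$, and let $\mu$ be the mean of $L$ under it.

The functions $\Phi(\theta)+\log\int_Ke^{\theta L}$ and $\Phi(\theta)+\theta\mu$ have the same derivative at $\theta_*$. The second is convex, so $\theta_*$ minimizes it on $J$ too. Thus $G(\mu)=e^{\Phi(\theta_*)+\theta_*\mu}$. Since $\log G$ has slopes in $J$, we get $G(\lambda)\ge\frac14e^{\Phi(\theta_*)+\theta_*\lambda}$ whenever $|\lambda-\mu|\le1$.

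By (K5), on one side of $\mu$ the density of $L$ decreases away from $\mu$ and has mass at least $1/e$. So $\Pr(|L-\mu|\le1)\ge1/(e(R+1))$. Integrating over this event proves the lemma. QED

### 4.1 Local changes and relabelling

We study Algorithm 1 of [5] with one limit imposed.

```
Algorithm 1: The Ide–Cozman chain on Ω
Input: a graph in Ω and a number of iterations T.
01. Do T times:
02.     Draw an ordered pair (i,j) of distinct nodes uniformly;
03.     Propose to delete (i,j) if it is present, and to add it if not;
04.     Accept if the proposed graph belongs to Ω;
05. Output the current graph.
```

An accepted proposal is a *move*. Moves define adjacency on $\Omega$, and we write $\mathcal E$ for $\mathcal E_\Omega$. Our aim is to show that $\Omega$ expands.

**Theorem 1** *Two graphs of $\Omega$ at distance $d$ are joined by $O(d)$ moves.*

*Proof.* Let $H$ consist of their common arcs. If these contain an undirected cycle, omit one arc of that cycle from $H$. Then $H$ has at most $d+1$ components. After $O(d)$ deletions, each graph consists of $H$ and some *bridges* that join its components in a tree.

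In the case of $\mathcal A(n,m)$, such a graph has at most $m-1$ arcs, because it is a tree or has lost the omitted arc. So there is room to *replace* a bridge by adding a new one and deleting the old one.

Fix a node $u$, and a source $c_K$ of each component $K$ not containing $u$. Suppose $K$ is a leaf of the tree, and let $R$ be the rest of the graph. We change the bridge of $K$ to $(u,c_K)$ as follows.

- If the bridge points into $K$, replace it directly.
- If it points out of $K$ and $|R|\ge2$, let $a_1,a_2$ begin a topological order of $R$. Move the head of the bridge to $a_2$, and then replace the bridge by $(a_1,c_K)$. The order $a_1,K,R-a_1$ shows that no directed cycle arises. We are now in the first case.
- If it points out of $K$ and $R=\{u\}$, take a topological order $c_1,c_2,\dots$ of $K$. Move the tail of the bridge to $c_1$, and then replace the bridge by $(u,c_2)$. The order $c_1,u,c_2,\dots$ shows acyclicity. We are again in the first case.

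The head of each new arc has at most two parents, so a parent limit is respected. Treat the components in order of decreasing distance from the component of $u$. This takes both graphs to the same graph. QED

Extend each $f:\Omega\to\mathbb R$ to all graphs by averaging it over the nearest members of $\Omega$. Let $\Lambda_f(D)$ be the sum of $(f(D)-f(D'))^2$ over all $D'$ within distance $5$ of $D$. Then
$$\sum_{D:\ \mathrm{dist}(D,\Omega)\le5}\Lambda_f(D)\lesssim\mathcal E(f).\tag{3}$$
Indeed, by Theorem 1, the members of $\Omega$ nearest to $D$ and to $D'$ are joined by boundedly many moves. These stay within bounded distance of $D$, so each move is used $\lesssim1$ times.

Call a function *invariant* if relabelling the nodes does not change it. If $f$ is invariant, so are its extension and $\Lambda_f$.

**Theorem 2** *If $V_\Omega(f)\lesssim\mathcal E(f)$ for all invariant $f$, then $\Omega$ expands.*

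*Proof.* Let $\bar f$ be the average of $f$ over relabellings. We have $V_\Omega(f)=\sum_D(f-\bar f)^2+V_\Omega(\bar f)$, and $\mathcal E(\bar f)\le\mathcal E(f)$ by convexity. Fix a topologically ordered representative of each isomorphism class and apply (K1) to its labellings. This gives
$$\sum_D(f(D)-\bar f(D))^2\lesssim\sum_{u,v}\sum_D{}'\,(f(D)-f(D^{uv}))^2 .$$
Here $D^{uv}$ is $D$ with labels $u,v$ exchanged. The inner sum is over those $D$ in which $u,v$ are consecutive in some topological order.

Fix $u,v$. Call another node a *private* parent or child if it is a parent or child of exactly one of them. We follow a random path from $D$ to $D^{uv}$. First delete the arc between $u$ and $v$, if there is one. While both nodes have unmoved private parents, choose one of each uniformly and exchange them. Transfer the remaining private parents one at a time, in uniformly random order. Do the same for private children. Finally restore the deleted arc, reversed.

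There are at most $n$ steps, each of distance at most $4$. The topological order remains valid until the last step, and the number of arcs never exceeds its initial value. Apart from the deleted arc, the in-degrees of $u$ and $v$ stay between their initial values.

Each intermediate graph has at most two components, so it is within distance $2$ of $\Omega$. To see this, first delete an arc on an undirected cycle if the arc limit is reached. Then add an arc from one component to a source of the other.

It remains to bound the use of an intermediate graph. That graph determines the sets of private parents and private children, and all arcs that the path leaves alone. Fix these data. Fix also the initial status of the pair $u,v$ and the initial numbers of private parents and children of $u$; there are at most $3n^2$ choices.

Suppose $u$ starts with $a$ of the $h$ private parents. At any given step it has $a'$ of them, where $a'$ lies between $a$ and $h-a$. Start one path from every possible assignment. By symmetry, the expected number of paths at each intermediate assignment is $\binom ha/\binom h{a'}\le1$. The same holds for children. So every graph is used $\lesssim1$ times in expectation, and Cauchy–Schwarz and (3) finish the proof. QED

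Let $\Gamma$ be a family of graphs, closed under relabelling, each within distance $5$ of $\Omega$. A *model* for $\Gamma$ is a weighted set $X\subseteq\Gamma$ such that
$$\sum_{D\in X}\pi(D)F(D)\asymp\sum_{D\in\Gamma}F(D)\quad\text{for all invariant }F\ge0.$$
Graphs of a model are adjacent if their distance is at most $5$, so degrees are $\lesssim1$. Taking $F=(f-a)^2$ and $F=\Lambda_f$, and using (3), shows that
$$\text{if }\Gamma\text{ has an expanding model, then }V_\Gamma(f)\lesssim\mathcal E(f)\text{ for all invariant }f.\tag{4}$$

### 4.2 Limiting the number of parents

**Theorem 3** *$\mathcal B(n,k)$ expands for $k\ge2$.*

*Proof.* Let $\Gamma\subseteq\Omega$ consist of the graphs with exactly one source. We first reduce to $\Gamma$.

If a graph has several sources, choose a source $v$ uniformly. Give it a parent chosen uniformly from the set $T_v$ of other nodes not reachable from $v$. This is a move, and it does not change $T_v$. Repeat until $\Gamma$ is reached, starting one such path from every graph of $\Omega$.

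Let $M_j$ be the largest expected number of visits to a graph with $j$ sources. A predecessor of such a graph is determined by a node $v$ with one parent, and the step has probability $1/((j+1)|T_v|)$. The node in position $i$ of a topological order has $|T_v|\ge i-1$. With $H=1+\log n$ we get $M_j\le1+HM_{j+1}/(j+1)$, whence $M_j\le e^H=en$. The paths have length less than $n$, so Cauchy–Schwarz gives
$$V_\Omega(f)\lesssim\mathcal E(f)+V_\Gamma(f).\tag{5}$$
By Theorem 2 and (4), it remains to find an expanding model for $\Gamma$.

Let $X$ consist of the graphs of $\Gamma$ for which $1,\dots,n$ is a possible queue order, with weight $n!/x!$. This is a model. We drop the entry $x_1=1$, so that codes satisfy $2\le x_2\le\dots\le x_n$ and $x_j\le j$.

Given $x$, node $j$ has the *forced* parent $x_j-1$ and at most $k-1$ *optional* parents among $1,\dots,x_j-2$. It has $\gamma(x_j)$ choices, where $\gamma(i)=\sum_{l<k}\binom{i-2}{l}$ is nondecreasing. So the part $X_x$ is a product of spaces of type (K2), and it expands. Its weight is $n!\,\mu(x)$, where $\mu(x)=\prod_j\gamma(x_j)/x!$.

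Call codes adjacent if they differ by one in one entry. When an entry is raised, we can shift the forced arc and keep all optional arcs. This changes two arcs, and changes $x!$ by a factor between $1/n$ and $n$. So (2) holds, and by Lemma 1 it suffices to show that the codes expand with weights $\mu$.

Take a ground set with $M\gamma(i)$ elements of level $i$, for $2\le i\le n$. The transversals of the sets $\{\text{level}\le j\}$, $2\le j\le n$, are the bases of a matroid. As $M\to\infty$, the number of bases with sorted levels $x$ is asymptotic to $M^{n-1}\mu(x)$. So (K3) yields
$$V_\mu(f)\le\sum_{x^-}\mu(x^-)\min_a\sum_{i=2}^{h(x^-)}\gamma(i)\,(f(x^-+i)-a)^2 .$$
Here $x^-$ runs over codes with one entry removed, $\mu(x^-)$ is given by the same formula, and $x^-+i$ is the result of inserting $i$. The values that may be inserted form an interval $2\le i\le h(x^-)$.

Choose $a=f(x^-+h(x^-))$ and telescope. For $i\le l<h(x^-)$, monotonicity of $\gamma$ gives
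$$\mu(x^-)\gamma(i)\le n\min\{\mu(x^-+l),\ \mu(x^-+(l+1))\}.$$
A pair of adjacent codes determines $x^-$. Hence $V_\mu(f)\lesssim\mathcal E_\mu(f)$. QED

### 4.3 Limiting the number of arcs

Now let $\Omega=\mathcal A(n,m)$, and put $r=m-n+1\ge1$. The reduction to one source is no longer available, because it adds arcs. We build connectivity into the code instead.

For small $m$ we first set one node aside, to ensure a supply of optional arcs.

- If $m\ge2n$, put $\Gamma=\Omega$, $N=n-1$ and $s_0=0$.
- If $m<2n$, let $\Gamma$ consist of the DAGs with at most $m-1$ arcs that have a sink whose removal leaves a connected graph. Put $N=n-2$ and $s_0=n-1$.

In the second case, every graph of $\Gamma$ is within distance $1$ of $\Omega$. Conversely, every graph of $\Omega$ has a node of degree $d\le3$. Deleting its arcs and reconnecting the other nodes with at most $d-1$ arcs gives a graph of $\Gamma$ within distance $5$. So (5) holds in both cases, by (3), and again we need only an expanding model for $\Gamma$.

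Given a graph of $\Gamma$, we order its nodes as follows. In the second case, choose a sink as in the definition and place it last. What remains is a connected DAG on $N+1$ nodes. Choose a source of this DAG and list it as $u_1$. At stage $y=1,\dots,N$, define *block* $y$ to consist of the unlisted nodes that are children of $u_y$ or ancestors of such children. Let $w_1,\dots,w_{b_y}$ be the queue order of this block with its arcs reversed, and let $(x_{y,j})_j$ be its code. Append $w_{b_y},\dots,w_1$ to the list.

The listed set is always closed under taking parents. If all its nodes have had their stages, it is also closed under taking children, and by connectivity it is everything. So the procedure is well defined, it produces a topological order, and
$$b_1+\dots+b_y\ge y\quad(1\le y\le N),\qquad b_1+\dots+b_N=N.$$
Call such nonnegative integer vectors $b$ *admissible*. Put $a_y=1+b_1+\dots+b_{y-1}$, the number of nodes listed before stage $y$.

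For node $w_j$ of block $y$, we distinguish the following arcs.

- Its *forced* arc is $(u_y,w_j)$ if $x_{y,j}=1$, and $(w_j,w_{x_{y,j}-1})$ otherwise.
- The arcs $(u_i,w_j)$ with $y<i\le a_y$ are *optional*. If $x_{y,j}\ge2$, so are $(u_y,w_j)$ and the arcs $(w_j,w_i)$ with $i<x_{y,j}-1$.

The $s_0$ possible arcs into the node set aside are also optional. The total number of optional arcs is
$$s=s(b,x)=s_0+\sum_{y,j}(a_y-y+x_{y,j}-1).$$

Let $X$ consist of the graphs with $u_i=i$ that are obtained by choosing an admissible $b$, a sorted parking function of length $b_y$ for each $y$, all the forced arcs, and at most $r$ optional arcs. Give such a graph the weight $n!/x!$, where $x!$ is the product of the factors for the separate blocks. Let $X_b$ and $X_{b,x}$ be the parts with given $b$ and given $(b,x)$.

**Theorem 4** *$X$ is a model for $\Gamma$.*

*Proof.* In the procedure, every sink of block $y$ is a child of $u_y$, and no $u_i$ with $i<y$ has a child in that block. Together with the definition of the code, this shows that all forced arcs are present and that every other arc is optional. There are $N$ forced arcs and at most $N+r$ arcs in all. So renaming the nodes by their positions gives a member of $X$.

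Conversely, a member of $X$ is acyclic, and its forced arcs connect its first $N+1$ nodes. Each node of block $y$ has a directed path, possibly empty, to a child of $u_y$ in that block. Also, $u_y$ has no children in later blocks. Thus the procedure, started from $u_1$, can recover the given blocks, and it produces the given order with probability $1/x!$. The graph determines $b$ and $x$.

For invariant $F$, it follows that $\sum_X\pi F$ counts $F(D)$ once for each $D\in\Gamma$ and each choice of the initial source and of the node set aside. There are between $1$ and $n^2$ such choices. QED

The part $X_{b,x}$ has weight $n!\,g(s)/x!$, where $g(s)=\sum_{i\le r}\binom si$. We now express this weight as an integral. Write
$$z=e^\theta-1,\qquad\psi=z/\theta,\qquad q=e^{-\theta},\qquad z_0=\min\{1,\ 2r/(n-1)\}.$$
Let $J$ be the interval of $\theta$ on which $n^{-2}\le z\le z_0$, and put
$$\Phi(\theta)=-r\log z-N\log\psi .$$
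The second derivative of $\log\psi$ is the variance of a random variable in $[0,1]$. Hence on $J$
$$\Phi''\ge\frac r{z_0^2}-\frac N4=\max\Big\{r,\frac{(n-1)^2}{4r}\Big\}-\frac N4\ge\frac{n-1}2-\frac N4>0 .$$
So Lemma 3 applies. Its function $G$ is increasing and log-concave, and $\log G$ is $1$-Lipschitz.

Let $Q^\ell=\{0\le\tau_1\le\dots\le\tau_\ell,\ \tau_j\le j\}$ and $Q_b=\prod_yQ^{b_y}$. Define
$$L(\tau)=s_0+\sum_{y,j}(a_y-y+\tau_{y,j}),\qquad W(b)=\int_{Q_b}G(L).$$
The cells of $Q_b$ correspond to the codes $x$.

**Theorem 5** *We have $\pi(X_{b,x})\asymp n!\int_{\mathrm{cell}(x)}G(L)$, and hence $\pi(X_b)\asymp n!\,W(b)$. Each $X_b$ expands.*

*Proof.* On the cell of $x$, the function $L$ equals $s$ plus the sum of the fractional parts of the coordinates. The cell is a unit cube with the coordinates sorted within each group of equal entries of a block. Therefore
$$\int_{\mathrm{cell}(x)}e^{\theta L}=\frac{(1+z)^s\psi^N}{x!},\qquad\int_{\mathrm{cell}(x)}G(L)\asymp\frac1{x!}\min_{\theta\in J}\frac{(1+z)^s}{z^r},$$
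the second relation by Lemma 3. The minimum is at least $g(s)$, since $z\le1$. For the reverse bound, recall that $s\le n^2$ and that either $z_0=1$ or $s\ge n-1$.

If $s<2r$, then $z_0=1$, and $z=1$ gives the value $2^s\le2g(s)$. If $s\ge2r$, take $z=r/(s-r)$, which lies in $[n^{-2},z_0]$. The largest term in the expansion of $(1+z)^s$ is then $\binom srz^r$, so the value is at most $(s+1)g(s)$. This proves the first assertion.

By Lemma 2, the codes expand with weights $\pi(X_{b,x})$. Each $X_{b,x}$ expands by (K2). When one entry of $x$ is raised, all optional arcs remain optional and one forced arc changes. The weight of a graph changes by a factor between $1/n$ and $n$. So (2) holds, and Lemma 1 applies. QED

Call admissible vectors adjacent if one is obtained from the other by moving a unit from some $b_y$ to $b_{y+1}$. The next proof joins all the polytopes $Q_b$ into one convex body.

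**Theorem 6** *The admissible vectors expand with weights $W$.*

*Proof.* Define
$$P=\{0\le t_1\le\dots\le t_N,\ t_i\le2i-1\},\qquad\xi_i=\max_{l\le i}(t_l-l+1),$$
$$S(t)=s_0+\sum_i(t_i-2\xi_i+1).$$
The function $S$ is concave and has Lipschitz constant $\lesssim1$. So $G(S)$ satisfies the hypotheses of Lemma 2 on $P$.

Assign index $i$ to block $\lceil\xi_i\rceil$. The sequence $\xi$ is nondecreasing, and $0<\xi_i\le i$ almost everywhere on $P$. Hence the block sizes form an admissible vector $b$, which depends only on the cell of $t$. Let $P_b$ be the region giving $b$.

The $j$th index of block $y$ is $i=a_y-1+j$. Substitute $t_i=\tau_{y,j}+a_y+y-2$, so that
$$t_i-i+1=(y-1)+(\tau_{y,j}-j+1).$$
Membership in $P_b$ then says that, in each block, $\tau_{y,1}>0$, the coordinates are sorted, and $\tau_{y,j}\le j$. The inequalities between different blocks follow from these. Thus $P_b$ is a translate of $Q_b$, up to null sets. On it,
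$$S=s_0+\sum_{y,j}(a_y-y+\tau_{y,j}-2\varphi_{y,j}+1),\qquad\varphi_{y,j}=\max_{l\le j}(\tau_{y,l}-l+1).$$

We claim that $\sum_j(\tau_j-2\varphi_j+1)$ and $\sum_j\tau_j$ have the same distribution when $\tau$ is uniform on $Q^\ell$. Cut the indices into runs, starting a new run at each record of $\tau_j-j+1$. Use as coordinates the record values and the depths $d_j=\varphi_j-(\tau_j-j+1)$ at the other indices. For fixed runs, this change of coordinates preserves volume.

The constraints on the record values are that they increase and lie in $[0,1]$. The constraints on the depths are that, within each run, they start at $0$, stay nonnegative and satisfy $d_{j+1}\le d_j+1$. There are no other constraints. So we obtain a volume-preserving map of $Q^\ell$ by reversing the order of the runs, keeping the depths within each run, and replacing each record value $\varphi$ by $1-\varphi$. This map exchanges
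$$\sum_j\tau_j=\binom\ell2+\sum_j\varphi_j-\sum_jd_j$$
and
$$\sum_j(\tau_j-2\varphi_j+1)=\binom\ell2+\sum_j(1-\varphi_j)-\sum_jd_j .$$
The claim follows. Applying it to each block gives
$$\int_{P_b}G(S)=W(b).$$

Raising one coordinate of a cell of $P$ by one either preserves $b$ or moves a final segment of some block $y$ to block $y+1$. Apply Lemma 2 to functions that depend only on $b$. Each cell has at most $2N$ neighbors, so the admissible vectors expand when any number of units may be moved from $b_y$ to $b_{y+1}$ in one step. It remains to divide these long steps into unit steps.

Integrating over cells and using (K6), we obtain
$$Z_\ell:=\int_{Q^\ell}e^{\theta\sum_j(\tau_j-j+1)}\,d\tau=\Big(\frac\psi{1-q}\Big)^\ell p_\ell .\tag{6}$$
The sum $\sum_y\big(a_yb_y+\binom{b_y}2\big)=\binom{N+1}2$ does not depend on $b$. Hence
$$\int_{Q_b}e^{\theta L}=c(\theta)\,e^{-\theta\sum_yyb_y}\prod_yp_{b_y},\tag{7}$$
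with $c(\theta)$ independent of $b$.

Consider a long step of $h$ units. Let $b^{(i)}$ be the vector reached after moving $i$ of them; it is admissible by convexity. Only two factors of the product in (7) depend on $i$, and their indices have constant sum. By (1), the value of (7) at $b^{(i)}$ is at least $(1-q)^2$ times its value at $b^{(h)}$.

On $J$ we have $1-q\ge1/(2n^2)$. Lemma 3 therefore gives $W(b^{(i)})\gtrsim W(b^{(h)})$ for $0\le i\le h$. Each long step consists of at most $n$ unit steps, and each unit step belongs to at most $n^2$ long steps. Cauchy–Schwarz completes the proof. QED

**Theorem 7** *$\mathcal A(n,m)$ expands for $m\ge n$.*

*Proof.* By Theorems 2 and 4, with (4) and (5), it suffices to show that $X$ expands. By Theorems 5 and 6 and Lemma 1, we need only verify (2) for the parts $X_b$.

Let $b'$ arise from $b$ by moving one unit from $b_y$ to $b_{y+1}$. Let $X'\subseteq X_{b'}$ consist of the graphs in which block $y$ has at most one sink. We first show that $\pi(X')\gtrsim\pi(X_{b'})$.

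This is trivial if $\ell=b'_y\le1$. Otherwise $X'$ corresponds to the convex subset of $Q_{b'}$ on which $\tau_{y,2}\ge1$. There $\tau_{y,1}$ ranges freely over $[0,1]$, and $(\tau_{y,j}-1)_{j\ge2}$ ranges over $Q^{\ell-1}$. By (6), restricting to this subset multiplies $\int e^{\theta L}$ by
$$\frac{\psi Z_{\ell-1}}{Z_\ell}=(1-q)\frac{p_{\ell-1}}{p_\ell}\ge1-q\gtrsim1 .$$
Lemma 3 and Theorem 5 give the assertion.

Now take a graph of $X'$, and let $w$ be the first node of block $y+1$ in the topological order. Keep all positions, but regard $w$ as the last node of block $y$. In the code, delete the last entry for block $y+1$. For block $y$, raise every entry by one and put a new entry $1$ in front.

The forced arc of $w$ is replaced by $(u_y,w)$. If block $y$ had a sink $w_1$, its forced arc $(u_y,w_1)$ is replaced by $(w_1,w)$. All other forced arcs are unchanged.

Every previously optional arc remains optional, except for $(w_1,w)$, which is now forced. Indeed, arcs into $w$ from positions $y+1,\dots,a_y$ are optional for a node of block $y$. Arcs into $w$ from the old non-sinks of block $y$ are optional because those nodes have forced children earlier in the topological order. Arcs from $w$ into block $y+1$ are optional because $w$ now precedes that block and follows $u_{y+1}$. No other optional arc is affected.

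Keeping the chosen optional arcs therefore gives a graph of $X_b$ within distance $4$. Its weight is at least that of the original graph, because $x!$ has not increased. So the left side of (2) is at least $\pi(X')\gtrsim\pi(X_{b'})$. QED

### 4.4 The number of iterations

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $n\ge3$, and let $\Omega$ be $\mathcal A(n,m)$ with $m\ge n$ or $\mathcal B(n,k)$ with $k\ge2$. Let $0<\varepsilon<1$ and $T\ge n^C(1+\log(1/\varepsilon))$. For every initial graph and every $D\in\Omega$,*
$$\frac{1-\varepsilon}{|\Omega|}\le\Pr(\text{Algorithm 1 outputs }D)\le\frac{1+\varepsilon}{|\Omega|}.$$

*Proof.* The transition matrix is symmetric, and every move has probability $1/(n(n-1))$. By Theorems 3 and 7, its spectral gap is at least $n^{-c}$ for an absolute constant $c\ge1$.

A connected graph has at least $n-1$ arcs, and the proposal to add the reverse of any of them is rejected. So the chain stays put with probability at least $1/n$, and all its eigenvalues are at least $-1+2/n$.

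The spectral decomposition now bounds the relative error by $|\Omega|\exp(-Tn^{-c})$. Since $\log|\Omega|\le n^2$, we may take $C=c+2$. QED

The hypotheses cannot be relaxed. If $n=2$, $m=n-1$ or $k=1$, the state space contains more than one graph, each is a tree, and none admits a move.

## 5 Conclusion

We have strengthened the convergence theorem of Ide and Cozman to a polynomial bound on the number of iterations. The bound holds from every initial graph on $n\ge3$ nodes, under any single limit of $m\ge n$ arcs or $k\ge2$ parents, and it does not depend on the value of the limit.

The exponent that our comparisons would yield is large, so the result excludes slow mixing but does not give a practical stopping rule. The true order of the mixing time under these limits remains open. So do limits on total degree and simultaneous limits on arcs and parents, for which our codes no longer give independent choices of optional arcs subject to a single type of constraint.
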